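# Determining the Cost of the Range in Differentially Private Theil-Sen Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a regression slope can be estimated under pure $\varepsilon$-differential privacy when the errors are i.i.d. from an arbitrary continuous distribution. For a slope of range $R$ and granularity $\theta$, Sarathy and Vadhan bound the rank error of the private Theil-Sen estimator by $O(n^{-1/2}+\lambda)$, where $\lambda=\ln(R/\theta)/(\varepsilon n)$. We show that the term $\lambda$ is tight for their algorithm, but usually not for the problem. For every fixed design, we determine the minimax rank error up to universal constants and an additive $O(n^{-1/2})$. For designs satisfying a second-moment condition and $\lambda\le 1$, it is $\Theta(n^{-1/2}+1/(\varepsilon n)+\lambda^2)$. For some high-leverage designs, $\lambda$ is unavoidable. For bounded designs, we also give confidence intervals with an improved dependence on the range.

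## 1 Introduction

Medians are a standard way to make regression differentially private (DP) without bounding the data. The algorithm `DPTheilSen` (Alabi et al., 2022) passes the slopes between pairs of datapoints to a DP median. Sarathy and Vadhan (2022) analyzed a version of it, `DPWideTS`, under very weak assumptions on the errors, and left open whether it is optimal.

The privacy term in their bound is $\ln(R/\theta)/(\varepsilon n)$. This is the optimal rank error of a pure DP median of $n$ arbitrary numbers, so one might expect it to be optimal here too. However, pairwise slopes are not arbitrary numbers, and their structure changes the answer. We make three contributions.

1. We prove a lower bound for every fixed design and every $\varepsilon$-DP estimator. One algorithm, which is told neither the design nor the error distribution, matches it up to constants and the sampling error.
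2. We show that the optimal range term on regular designs is the *square* of the known one. No version of `DPTheilSen` whose median routine clips its inputs attains it.
3. For bounded designs, we approximate the non-private Theil-Sen estimate and its confidence interval more closely than was known. For the estimate, we prove a matching lower bound on the two-point design, over a specified range of parameters.

### 1.1 Simple linear regression

We observe $y_i=\beta_0+\beta x_i+e_i$ for $i=1,\dots,n$, and estimate $\beta$.

**Assumption 1.1.** The design $x=(x_1,\dots,x_n)$ is fixed and non-constant. The errors are i.i.d. from a continuous distribution $F$.

**Assumption 1.2.** We have $0<\varepsilon\le1$, $|\beta|\le R-\theta$, and $L:=\ln(R/\theta)\ge3$.

These assumptions hold throughout. Our upper bounds need no symmetry, while our lower bounds use only symmetric, mean-zero errors. We write
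$$\eta=\frac1{\varepsilon n},\qquad \lambda=\frac{L}{\varepsilon n}.$$

Let $\Delta=|x_I-x_J|$ for independent uniform indices $I,J\in[n]$. Define
$$G(h)=\Pr[|e_1-e_2|\le h],\qquad \mu(z)=\mathrm E\,G(z\Delta).$$
Thus $\mu(z)$ is the expected fraction of pairs whose slope lies within $z$ of $\beta$. The *rank error* of an estimate $t$ is
$$\mathrm{err}(t)=\mu\big((|t-\beta|-\theta)_+\big).$$
If $\mathrm{err}(t)<\mu(z)$, then $|t-\beta|<z+\theta$. This is the form of the general convergence bound of Sarathy and Vadhan. When all pairs with distinct $x$-values are used, their $|\mu(z)|$ is ours divided by $\Pr[\Delta>0]$.

Let $\alpha^*(x)$ be the infimum of those $\alpha$ for which some $\varepsilon$-DP estimator has rank error at most $\alpha$ with probability at least $3/4$, for all $F,\beta_0,\beta$. The estimator may be tailored to $x$.

### 1.2 Overview of results

The design enters through the function $u(\xi)=\mathrm E\min(1,\xi\Delta)$ and the number
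$$\rho=\sup_{\xi>0,\ 1\le d\le L}\ u(\xi)\,\min\left(1,\frac{d\,\eta}{u(e^d\xi)}\right)^2 .\tag{1}$$

Call a design *$\kappa$-regular* if $\mathrm E\Delta^2\le\kappa(\mathrm E\Delta)^2$. Call it *$\kappa$-bounded* if it meets the stronger condition $\max\Delta\le\kappa\,\mathrm E\Delta$. The *two-point design*, with $n/2$ points at each of $0$ and $1$, is 2-bounded. Equispaced designs are 3-bounded.

**Theorem 1.3 (Main result).** There is a universal constant $C$ such that, for every design,
$$10^{-4}\rho\ \le\ \alpha^*(x)\ \le\ C\,(\rho+n^{-1/2}).$$
For $\kappa$-regular designs and $\lambda\le1$,
$$\alpha^*(x)=\Theta_\kappa\left(\frac1{\sqrt n}+\frac1{\varepsilon n}+\Big(\frac{\ln(R/\theta)}{\varepsilon n}\Big)^2\right).$$

Theorem 1.3 follows from Theorems 4.1 and 5.1 and Proposition 6.1. Table 1 compares our results with those for `DPWideTS`.

| Estimator | Rank error | Largest $L$ with rank error $O(n^{-1/2})$ | Rank distance from the Theil-Sen estimate |
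|---|---|---|---|
| Non-private Theil-Sen | $n^{-1/2}$ | unrestricted | $0$ |
| `DPWideTS` | $n^{-1/2}+\lambda$ | $\varepsilon n^{1/2}$ | $\lambda$ |
| `DPClusterTS` (this work) | $n^{-1/2}+\eta+\lambda^2$ | $\varepsilon n^{3/4}$ | $\lambda n^{-1/4}$ |
| Best possible under $\varepsilon$-DP (this work) | $n^{-1/2}+\eta+\lambda^2$ | $\varepsilon n^{3/4}$ | $\lambda n^{-1/4}$ |

*Table 1: Orders of magnitude on the two-point design, for $\lambda\le1$ and a small constant failure probability. The third column assumes $\varepsilon\ge n^{-1/2}$. The fourth assumes $n^{1/4}\ln n\le L\le\varepsilon n^{3/4}$.*

The gap can also be large in absolute error. Section 5 gives mixtures of two centered Gaussians on which `DPWideTS` errs by at least $\sqrt{R\theta}$, while our estimator errs by at most $2\theta$.

### 1.3 Related work

The non-private estimator is due to Theil (1950) and Sen (1968), and its private study began with Dwork and Lei (2009). Amin et al. (2023) give a multivariate relative. Recent work such as Harini S and Tandon (2026) refines sufficient-statistics methods for bounded data. We know of no earlier improvement on the rank bound of Sarathy and Vadhan that holds for all error distributions.

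Stronger assumptions are known to reduce the effect of the range. Tzamos et al. (2020) show that, for a median, it affects only the minimum sample size if the density has a known lower bound near the median. We assume no density.

Low degrees are a familiar source of low sensitivity in node-private graph analysis (Kasiviswanathan et al., 2013; Sealfon and Ullman, 2019) and for private U-statistics (Chaudhuri et al., 2024). Those results concern the value of a given count or U-statistic. We must find the root of a family of U-statistics, at an unknown location and scale.

Our algorithm combines known tools:

- the exponential mechanism (McSherry and Talwar, 2007);
- smooth upper bounds (Nissim et al., 2007);
- a fractional vertex-deletion program, as in Chen and Zhou (2013);
- nearest-neighbor density estimates (Loftsgaarden and Quesenberry, 1965).

Our lower bounds use packing (Hardt and Talwar, 2010) with couplings (Karwa and Vadhan, 2018). Our intervals follow the two-quantile construction of Drechsler et al. (2022) and of Sarathy and Vadhan.

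## 2 Preliminaries

Two datasets are neighbors if they differ in one record $(x_i,y_i)$.

**Definition 2.1 (Dwork et al., 2006).** An algorithm $M$ is $\varepsilon$-DP if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]$ for all neighbors $D,D'$ and all events $E$.

For $i<j$ with $x_i\ne x_j$, let $s_{ij}=(y_j-y_i)/(x_j-x_i)$. Pairs with equal $x$-values have no slope. Define
$$\nu(I)=\frac2{n^2}\#\{i<j:s_{ij}\in I\},\qquad U(t)=\frac2{n^2}\sum_{i<j,\ x_i\ne x_j}\operatorname{sign}(s_{ij}-t).$$
The function $U$ is non-increasing and changes sign at the Theil-Sen estimate. Changing one record changes $U(t)$ by at most $4/n$. Since $e_1-e_2$ is symmetric, $\mathrm E\,U(\beta\pm z)=\mp\mu(z)$ for $z\ge0$.

The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 The `DPClusterTS` Algorithm

`DPWideTS` is an exponential mechanism with a uniform base measure. We use a base measure that favors clusters of slopes that survive the deletion of datapoints. For an interval $I$ and an integer $m\ge0$, let
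$$\nu_m(I)=\frac2{n^2}\min\Big\{\sum_{i<j:\ s_{ij}\in I}(1-f_i-f_j)_+\ :\ f\in[0,1]^n,\ \sum_if_i\le m\Big\}.$$
This is the least mass left in $I$ after fractionally deleting $m$ points.

> **Algorithm 1: `DPClusterTS`**
>
> **Data:** $(x_i,y_i)_{i=1}^n$. **Privacy parameter:** $\varepsilon$. **Hyperparameters:** $R$, $\theta$, and a level $b$, with $b=0$ for the point estimate.
>
> 1. For $a>0$ and $|t|\le R$, let $r_{a,m}(t)$ be the least $h\in[\theta,2R]$ with $\nu_m([t-h,t+h])\ge a$. If there is none, let it be $2R$.
> 2. With $\gamma=\varepsilon/12$, let
> $$\bar r_a(t)=\max_{m\ge0}e^{-\gamma m}r_{a,m}(t),\qquad h_a=\min_{|t|\le R}\bar r_a(t).$$
> 3. Let $W$ be the measure with unit atoms at $\pm R$ and, on $(-R,R)$, density
> $$w(t)=\frac1{L\,\bar r_\eta(t)}+\sum_{j\ge0}2^{-j}\frac{h_{2^j\eta}}{(h_{2^j\eta}+\bar r_\eta(t))^2}.$$
> 4. Let $q(t)=\max\{0,\ U(t+\theta)-b,\ b-U(t-\theta)\}$. Omit the second entry at $t=R$ and the third at $t=-R$.
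> 5. Return $\tilde\beta$ drawn with probability proportional to $e^{-q(t)/(16\eta)}\,dW(t)$.

**Lemma 3.1.** Algorithm 1 is $\varepsilon$-DP.

The value $\nu_m(I)$ depends only on the run of sorted slopes in $I$, and vanishes for $m\ge n$. So polynomially many linear programs determine all these values. Each $\bar r_a$ is then piecewise linear with polynomially many pieces, and $h_a=2R$ for $a>1$. The output can therefore be sampled in polynomial time in a real-arithmetic model with logarithms and exponentials.

The utility lemma for this mechanism has no explicit dependence on the range.

**Lemma 3.2.** Fix any dataset and $p\in(0,1)$. If $W(\{q\le s\})\ge\omega>0$, then with probability at least $1-p$,
$$q(\tilde\beta)\le2s+32\eta\ln\frac{300}{\omega p}.$$

## 4 Convergence Bound for `DPClusterTS`

**Theorem 4.1.** For every design, every continuous $F$, and every $p\in(0,1/4]$, the output of Algorithm 1 with $b=0$ satisfies, with probability at least $1-p$,
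$$\mathrm{err}(\tilde\beta)\le C\left(\rho+\sqrt{\frac{\ln(1/p)}n}+\frac{\ln(1/p)}{\varepsilon n}\right).$$

### 4.1 Overview of analysis

On the two-point design, consider the graph of pairs with slope within $z$ of $\beta$, and let $a=G(z)$. An interval of length $z$ has $F$-mass at most $\sqrt a$. So the graph has about $an^2$ edges but maximum degree only $O(\sqrt a\,n)$, and destroying it takes $\Omega(\sqrt a\,n)$ deletions. Calibrating privacy to individual slopes, as `DPTheilSen` does, accounts for only about $an$ deletions.

A cluster can be found privately once it survives about $L/\varepsilon$ deletions. This happens when $a\gtrsim\lambda^2$.

For a general design, the slopes nearest $\beta$ may all involve a few points of high leverage. The proof then has two steps.

1. If $\mu(z)\gtrsim\rho$, the window of radius $e^{2d}z$ survives about $d/\varepsilon$ deletions, for each $d\le L$. This bounds the smoothed radius at $\beta$.
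2. No interval contains many more slopes than are expected in the interval of equal length centered at $\beta$. Hence one of the scales $h_{2^j\eta}$ is suitable at $\beta$, and its term in $w$ supplies the mass that Lemma 3.2 needs.

## 5 Lower Bounds

Both results in this section use the errors
$$F_{v,\tau,T}=v\,\mathcal N(0,\tau^2)+(1-v)\,\mathcal N(0,T^2).$$

**Theorem 5.1.** For every design there is an $F=F_{v,\tau,T}$ with the following property. Every $\varepsilon$-DP estimator has, for some $\beta_0,\beta$, rank error at least $10^{-4}\rho$ with probability greater than $1/4$. This holds even if the estimator knows $x$ and $F$ and protects only the responses.

`DPTheilSen` takes a nonempty set $\mathcal S$ of pairs with distinct $x$-values, of maximum degree $k$. It applies an $(\varepsilon/k)$-DP routine to their slopes. Say that the routine *clips* if it depends on the slopes only through their projections onto a fixed bounded interval. The routine in `DPWideTS` clips, for every value of its widening parameter.

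**Theorem 5.2.** Let $L\ge6$ and $\lambda\le1$. Fix any design, any $\mathcal S$, and any routine that clips. There are $F_{v,\tau,T}$ and $\beta$ such that $\mu(\theta)\ge\lambda\Pr[\Delta>0]/40$ and `DPTheilSen` errs by at least $\sqrt{R\theta}$ with probability at least $1/2$. On that event, its rank error is at least $\lambda\Pr[\Delta>0]/40$.

Suppose the design is $\kappa$-regular, $L\ge C_\kappa$, and $C_\kappa n^{-1/2}\le\lambda\le1/C_\kappa$, for a large enough $C_\kappa$. By Proposition 6.1 below, the bound of Theorem 4.1 is then less than $\mu(\theta)$. So on the same instance, `DPClusterTS` errs by at most $2\theta$ with probability at least $3/4$.

## 6 Evaluating the Bounds for Special Cases

**Proposition 6.1.** Let $u_\infty=\Pr[\Delta>0]$.

(a) Every design satisfies $\min\{u_\infty,\max(\eta/e,\lambda^2)\}\le\rho\le\lambda$.

(b) A $\kappa$-regular design satisfies $u_\infty\ge3/(4\kappa)$, $\rho\le\eta+2\kappa\lambda^2$, and $\alpha^*(x)\ge c/(\kappa\sqrt n)$.

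(c) Let $\lambda\le1/2$. If $\lfloor L/\varepsilon\rfloor$ design points equal $1+nR/\theta$ and the rest lie in $[0,1]$, then $\rho\ge\lambda/18$.

Rank error never exceeds $u_\infty$. Part (a) therefore lets $\rho$ absorb the last term of Theorem 4.1 at $p=1/4$, and Theorem 1.3 follows. Part (c) shows that the term $\lambda$ cannot be improved for all designs at once.

For bounded designs we can also control the distance from the non-private estimate. Let
$$l=\inf\{t:U(t)\le b+s\},\qquad l'=\sup\{t:U(t)\ge b-s\}.\tag{2}$$
If $q(t)\le s$, then $t$ is within $\theta$ of the projection of $[l,l']$ onto $[-R,R]$. Thus at $b=0$, the score $q$ measures rank distance from the Theil-Sen estimate.

**Theorem 6.2.** Let the design be $\kappa$-bounded, let $p\in(0,1/4]$, and put $B=|b|+\sqrt{\ln(1/p)/n}$. With probability at least $1-p$, Algorithm 1 satisfies
$$q(\tilde\beta)\le C\left(\lambda\sqrt{\kappa B}+\kappa\lambda^2+\eta\ln(L/p)\right).$$

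Suppose $b=0$, $\kappa$ is fixed, $\varepsilon\sqrt n/\ln n\to\infty$, and $L=o(\varepsilon n^{3/4})$. Then $q(\tilde\beta)=o_P(n^{-1/2})$, uniformly in $F$. The analysis of `DPWideTS` gives this conclusion for $L=o(\varepsilon n^{1/2})$.

The mixed term $\lambda n^{-1/4}$ is necessary.

**Theorem 6.3.** Consider the two-point design, with $n$ even and sufficiently large, $b=0$, and $n^{1/4}\ln n\le L\le\varepsilon n^{3/4}$. For every $\varepsilon$-DP estimator $\hat\beta\in[-R,R]$ there is a continuous, symmetric, mean-zero $F$ such that, at $\beta_0=\beta=0$,
$$\Pr\Big[q(\hat\beta)\ge \frac{cL}{\varepsilon n^{5/4}}\Big]\ge c.$$

In this range, Theorem 6.2 gives $O(L/(\varepsilon n^{5/4}))$ for constant $p$, so the two results match.

## 7 Confidence Intervals for `DPClusterTS`

The law of $U(\beta)$ does not depend on $F$. Sen's interval inverts this statistic at a critical value $b_0>0$ with $\Pr[|U(\beta)|\ge b_0]\le\alpha$. We treat $b_0$ and $\kappa$ as public hyperparameters. For $p\in(0,1/4]$ and a sufficiently large $C$, put
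$$s=C\left(\lambda\sqrt{\kappa\big(b_0+\sqrt{\ln(1/p)/n}\big)}+\kappa\lambda^2+\eta\ln(L/p)\right).$$
Run Algorithm 1 twice with budget $\varepsilon/2$, at levels $b_0+s$ and $-(b_0+s)$. Call the outputs $t_L$ and $t_U$.

**Corollary 7.1.** The interval $[t_L-\theta,\ t_U+\theta]$ is $\varepsilon$-DP. On a $\kappa$-bounded design, with probability at least $1-\alpha-2p$, it contains $\beta$ and lies within distance $2\theta$ of the non-private interval $\{t:|U(t)|\le b_0+2s\}$.

For $b_0=O(n^{-1/2})$ and fixed $\kappa,p$, privacy raises the critical value by $O(\lambda n^{-1/4}+\lambda^2+\eta\ln L)$. The corresponding term in the width bound of Sarathy and Vadhan is of order $\lambda$.

## 8 Conclusion

Under pure DP and arbitrary i.i.d. continuous errors, the range costs $\lambda^2$ in rank error on regular designs, and as much as $\lambda$ on designs with high leverage. Formula (1) covers the cases in between.

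Our constants and running time are large, and we make no claim of practical superiority. We also do not claim that the additive $n^{-1/2}$ is necessary for irregular designs. Approximate DP and multiple regression are not addressed here.

## Appendix A: Probabilistic Tools

The first lemma is classical. See Alon and Yuster (1995) for sharp inequalities of this type.

**Lemma A.1.** Let $h>0$.

(i) $\Pr[|e_1-e_2-y|\le h]\le4G(h)$ for every $y$.

(ii) $G(sh)\ge sG(h)/8$ for $0\le s\le1$.

(iii) Every interval of length $h$ has $F$-mass at most $\sqrt{G(h)}$.

*Proof.* Let $p_k$ be the mass of the bin $[kh,(k+1)h)$. The event in (i) allows at most four values for the difference between the bin indices of $e_1$ and $e_2$. By Cauchy–Schwarz, each has probability at most $\sum_kp_k^2\le G(h)$.

For (ii) with $s>0$, cover $[-h,h]$ by $\lceil1/s\rceil\le2/s$ intervals of radius $sh$ and apply (i). For (iii), two errors in the interval differ by at most $h$. ∎

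**Lemma A.2.**

(i) Let $X=\frac2{n^2}\sum_{i<j}g_{ij}(e_i,e_j)$ with $0\le g_{ij}\le1$. Then $\Pr[X\le\mathrm EX/2]\le e^{-n\mathrm EX/16}$, and $\Pr[X\ge2a]\le e^{-na/6}$ for $a\ge\mathrm EX$.

(ii) Let $\sigma=\sqrt{8\ln(24/p)/n}$. For each fixed $t$, $\Pr[|U(t)-\mathrm EU(t)|>\sigma]\le p/12$.

(iii) Suppose $G(g)\le v^2$, where $g=\infty$ is allowed. Except with probability $ne^{-2vn/3}$, the graph of pairs with $|e_i-e_j|\le g$ has maximum degree at most $4vn$.

*Proof.* For (i), following Hoeffding (1963), we split the pairs into matchings. Group them by $i+j\bmod n$, and let $X_k$ be the sum of the $g_{ij}$ in group $k$. Its terms are independent. By Hölder's inequality, for every real $s$,
$$\mathrm Ee^{snX/2}\le\prod_{k}(\mathrm Ee^{sX_k})^{1/n}\le\exp\big((e^s-1)\,n\,\mathrm EX/2\big).$$
The usual Chernoff bounds follow.

Part (ii) is the bounded differences inequality with differences $4/n$.

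For (iii), condition on $e_i$. By Lemma A.1(iii), the degree of $i$ is binomial with mean at most $2vn$. Apply a Chernoff bound and a union bound. ∎

**Lemma A.3 (Packing).** Let $P_0,\dots,P_{M-1}$ be input distributions for an $\varepsilon$-DP algorithm. Suppose each $P_k$ can be coupled with $P_0$ so that, except with probability $\delta$, the inputs differ in at most $m$ entries. Then for disjoint output events $E_k$,
$$\frac1M\sum_kP_k(E_k)\le\delta+\frac{e^{\varepsilon m}}M.$$

*Proof.* Group privacy gives $P_k(E_k)\le\delta+e^{\varepsilon m}P_0(E_k)$. Sum over $k$. ∎

## Appendix B: Privacy and Utility on a Fixed Dataset

By definition, $\bar r_a(t)$ lies in $[\theta,2R]$, is non-decreasing in $a$, and is 1-Lipschitz in $t$. The maximum defining it is attained at some $m\le n$.

If $H$ is a graph of pairs whose slopes lie in $I$, and its maximum degree is at most $4vn$, then
$$\nu_m(I)\ge\frac{2|H|}{n^2}-\frac{8vm}n.\tag{3}$$
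To see this, sum $1-f_i-f_j$ over the edges of $H$.

**Proof of Lemma 3.1.** Let $D,D'$ differ in record $i$. Take an optimal $f$ for $\nu_m(I;D')$ and raise $f_i$ to $1$. This shows $\nu_{m+1}(I;D)\le\nu_m(I;D')$. Hence $r_{a,m}(t;D')\le r_{a,m+1}(t;D)$, and so $\bar r_a(t;D')\le e^\gamma\bar r_a(t;D)$.

By symmetry, every $\bar r_a(t)$ and $h_a$ changes by a factor of at most $e^\gamma$. So $W$ changes by a factor of at most $e^{3\gamma}=e^{\varepsilon/4}$. Since $q$ changes by at most $4/n$, the weight $e^{-q/(16\eta)}$ also changes by a factor of at most $e^{\varepsilon/4}$. Normalization contributes a further $e^{\varepsilon/2}$. ∎

**Proof of Lemma 3.2.** We first show that for every $s\ge0$,
$$W(\{q\le s\})\le18+8s/\eta.\tag{4}$$

The set $J=\{t\in(-R,R):q(t)\le s\}$ is an interval, because $U$ is monotone. Assume it is nonempty, with endpoints $t_-\le t_+$. Let $I=(t_-+\theta,t_+-\theta)$, which may be empty. For $y\in I$, both $y-\theta$ and $y+\theta$ lie in $J$, so $|U(y)-b|\le s$. Since $U$ drops by $2\nu(I)$ within $I$, we get $\nu(I)\le s$.

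Let $k=\lceil\eta n^2/2\rceil$. Let $Q$ consist of $t_-+\theta$, $t_+-\theta$, and every $k$th slope of $I$ in sorted order, counted with multiplicity. Then $|Q|\le2+s/\eta$.

For $t\in J$ and $r=r_{\eta,0}(t)$, the interval $[t-r,t+r]$ meets $Q$:

- If $t\notin I$, this holds because $r\ge\theta$.
- If $t\in I$ and the interval leaves $I$, it contains an endpoint of $I$.
- Otherwise $r<2R$, so the interval contains $k$ consecutive slopes of $I$.

Thus $2R\ge\bar r_\eta(t)\ge\max(\theta,\operatorname{dist}(t,Q))$ on $J$. Since $\int_{\mathbb R}h(h+|y|)^{-2}dy=2$ for every $h>0$, and $L\ge3$,
$$\int_Jw\le|Q|\left(\frac1L\int_{-2R}^{2R}\frac{dy}{\max(\theta,|y|)}+4\right)\le8|Q|.$$
Adding the two atoms proves (4).

It follows that
$$\int e^{-q/(32\eta)}dW=\int_0^\infty e^{-y}\,W(\{q\le32\eta y\})\,dy\le274.$$
So the set $\{q>s'\}$ has unnormalized weight at most $274e^{-s'/(32\eta)}$. The total weight is at least $\omega e^{-s/(16\eta)}$. Dividing gives the lemma. ∎

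## Appendix C: Proof of the Convergence Bound

The next lemma is where formula (1) enters. It finds a degree threshold $v$ that keeps enough edges while making them hard to delete.

**Lemma C.1.** There is a universal $C_1$ with the following property. Let $z>0$ and $1\le d\le L$, and put
$$\phi(v)=\mathrm E\min\{G(e^{2d}z\Delta),v^2\}.$$
Then some $v\in[0,1]$ satisfies both $\phi(v)\ge800\,v\,d\eta$ and $\phi(v)\ge\mu(z)-C_1\rho$.

*Proof.* Put $\delta=d\eta$ and $A=6400$. Let $v_*$ be the largest $v\in[0,1]$ with $\phi(v)\ge800v\delta$. It exists because $\phi$ is continuous and $v=0$ qualifies. We have
$$\mu(z)-\phi(v_*)\le\mathrm E\big(G(z\Delta)-v_*^2\big)_+=\int_{v_*}^12v\Pr[G(z\Delta)>v^2]\,dv.\tag{5}$$

Fix $v\in(v_*,1)$. Choose $g$ with $G(g)=v^2$, and let $\xi=z/g$. The probability in (5) is at most $\Pr[\xi\Delta\ge1]\le u(\xi)$. By Lemma A.1(ii) and the maximality of $v_*$,
$$\frac{v^2}8\,u(e^{2d}\xi)\le\phi(v)<800v\delta.$$
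Therefore
$$u(\xi)\le u(e^{2d}\xi)\le A\delta/v.\tag{6}$$

Definition (1) gives $u(y)\le\rho\max\{1,u(e^dy)/\delta\}^2$ for all $y>0$. At $y=e^d\xi$, this and (6) yield $u(e^d\xi)\le\rho A^2/v^2$. At $y=\xi$, it then yields
$$u(\xi)\le\rho+\frac{A^4\rho^3}{\delta^2v^4}.\tag{7}$$

Use (6) for $v\le v_0:=A\rho/\delta$ and (7) for $v>v_0$. The integral in (5) is at most
$$2A\delta v_0+\rho+\frac{A^4\rho^3}{\delta^2v_0^2}=(3A^2+1)\rho.\qquad∎$$

**Lemma C.2.** Suppose $a\ge C_1\rho$ and $\mu(z)=5a$. Except with probability $(n+1)^2e^{-na/4}$,
$$\bar r_a(\beta)\le e^2\max(z,\theta).$$

*Proof.* It suffices to show $r_{a,m}(\beta)\le e^{2+\gamma m}\max(z,\theta)$ for each $0\le m\le n$. If $\gamma m>L$, the right side exceeds $2R$ and there is nothing to prove.

Otherwise let $d=\max(1,\gamma m/2)\le L$. Then $e^{2d}\le e^{2+\gamma m}$ and $m/n\le24d\eta$. Take $v$ from Lemma C.1, so that $v\ge\phi(v)\ge4a$. Choose $g\in(0,\infty]$ with $G(g)=v^2$.

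Let $H$ consist of the pairs with $x_i\ne x_j$ and
$$|e_i-e_j|\le\min\{e^{2d}z|x_i-x_j|,\ g\}.$$
Their slopes lie in $I=[\beta-e^{2d}z,\ \beta+e^{2d}z]$, and $2|H|/n^2$ has mean $\phi(v)$. By Lemma A.2, except with probability $(n+1)e^{-na/4}$, we have $2|H|/n^2\ge\phi(v)/2$ and all degrees in $H$ are at most $4vn$. Then (3) gives
$$\nu_m(I)\ge\phi(v)/2-192\,v\,d\eta\ge\phi(v)/4\ge a.$$
So $r_{a,m}(\beta)\le\max(e^{2d}z,\theta)$. Take a union bound over $m$. ∎

**Lemma C.3.** Let $a\ge1/n$. Except with probability $ne^{-na/6}$, simultaneously for all $t$ and all $h>0$,
$$\nu([t-h,t+h])\le8\mu(h)+4a.$$

*Proof.* The measure $\mathrm E\nu$ is atomless and has total mass at most $1$. Partition the line into at most $n$ intervals of $\mathrm E\nu$-mass $a$, the last possibly lighter. By Lemma A.2(i), all have $\nu$-mass at most $2a$, except with the stated probability.

Any interval $I$ meets at most $\mathrm E\nu(I)/a+2$ of them, so $\nu(I)\le2\mathrm E\nu(I)+4a$. Finally, $\mathrm E\nu([t-h,t+h])\le4\mu(h)$ by Lemma A.1(i). ∎

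**Proof of Theorem 4.1.** Let $a$ be the least number of the form $2^j\eta$, with $j\ge0$, that is at least $C_1\rho+C_2\ln(n/p)/n$. Here $C_2$ is a large constant. Let $a'=64a$. Since $\ln(n/p)/n\le n^{-1/2}+\eta\ln(1/p)$, the number $a$ is at most a constant times the claimed bound.

If $\mu(\infty)\le5a'$, every output is therefore accurate enough. Otherwise choose $z_1,z_2$ with $\mu(z_1)=5a$ and $\mu(z_2)=5a'$. Except with probability $p/3$, the conclusion of Lemma C.3 holds, $|U(\beta)|\le\sigma$, and
$$\bar r_a(\beta)\le e^2\max(z_1,\theta),\qquad\bar r_{a'}(\beta)\le e^2\max(z_2,\theta).$$
Assume these events, and put $h=h_{a'}$.

*The scale $h$ is suitable at $\beta$.* Every interval of radius $z_1$ has $\nu$-mass at most $44a<a'$. Hence $h\ge\min\{2R,\max(z_1,\theta)\}$. It follows that
$$\bar r_\eta(\beta)\le\bar r_a(\beta)\le e^2h,\qquad h\le\bar r_{a'}(\beta)\le e^2\max(z_2,\theta).$$

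*There is base mass near $\beta$.* Since $h/e^2<R$, there is an interval $J\subset(-R,R)$ of length $h/e^2$ with endpoint $\beta$. By the Lipschitz property, $h+\bar r_\eta\le10h$ on $J$. The term of $w$ with $2^j\eta=a'$ then gives
$$W(J)\ge\frac{\eta}{800a'}.$$
For $t\in J$, we have $t+\theta\ge\beta-z_2$ and $t-\theta\le\beta+z_2$. So
$$q(t)\le|U(\beta)|+2\nu([\beta-z_2,\beta+z_2])\le\sigma+Ca.$$
Apply Lemma 3.2 and use $\eta\ln(a/\eta)\le a$. Except with a further probability $p/4$,
$$q(\tilde\beta)\le s:=C\big(\sigma+a+\eta\ln(1/p)\big).$$

*From score to rank error.* If $\mu(\infty)\le s+2\sigma$, we are done. Otherwise choose $z$ with $\mu(z)=s+2\sigma$. Except with probability $p/6$, we have $U(\beta+z)<-s$ and $U(\beta-z)>s$. Then every $t\in[-R,R]$ with $|t-\beta|\ge z+\theta$ has $q(t)>s$. Hence $\mathrm{err}(\tilde\beta)\le s+2\sigma$. ∎

## Appendix D: Proofs of the Lower Bounds

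Under $F_{v,\tau,T}$, two errors both come from the narrow component with probability $v^2$. Also $\Pr[|\mathcal N(0,2)|\le y]\ge\frac12\min(1,y)$, by concavity. Hence
$$\mu(\theta)\ge\tfrac12v^2\,u(\theta/\tau).\tag{8}$$

**Proof of Theorem 5.1.** Choose $\xi,d$ at which the expression in (1) is at least $0.98\rho$. Set
$$v=\frac1{70}\min\Big(1,\frac{d\eta}{u(e^d\xi)}\Big),\qquad\tau=\frac\theta\xi.$$
By (8), $\mu(\theta)\ge10^{-4}\rho$. By averaging, some index $j$ satisfies
$$\sum_i\min(1,e^d\xi|x_i-x_j|)\le n\,u(e^d\xi).$$

Let $M=\lceil e^{d/2}\rceil\ge2$. For $0\le k<M$, let $P_k$ be the model $y_i=4\theta k(x_i-x_j)+e_i$. These slopes are admissible because $4e^{L/2}\le e^L-1$ for $L\ge3$.

Shifting $\mathcal N(0,\tau^2)$ by $y$ changes it by at most $\min\{1,|y|/(\tau\sqrt{2\pi})\}$ in total variation. Also $4e^{d/2}/\sqrt{2\pi}\le e^d$. So the laws of $y_i$ under $P_k$ and $P_0$ are within
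$$v\min(1,e^d\xi|x_i-x_j|)+o(1)$$
in total variation, as $T\to\infty$.

Couple each coordinate optimally. For large $T$, the expected number of differing responses is at most $d/(64\varepsilon)$. It exceeds $d/(8\varepsilon)$ with probability at most $1/8$.

Apply Lemma A.3 to the events $E_k=\{|\hat\beta-4\theta k|<2\theta\}$. Their average probability is at most
$$\frac18+\frac{e^{d/8}}M\le\frac18+2^{-3/4}<\frac34.$$
Under $P_k$, the rank error outside $E_k$ is at least $\mu(\theta)$. ∎

**Proof of Theorem 5.2.** Let $v^2=\lambda/20$. Take $\tau$ so small that $u(\theta/\tau)=\Pr[\Delta>0]$. The bound on $\mu(\theta)$ is then (8).

Consider the slopes in $[-R+\theta,R-\theta]$ that are multiples of $2\sqrt{R\theta}$. There are $M\ge e^{L/2}-2$ of them. Couple the corresponding models by using the same errors.

The expected number of pairs in $\mathcal S$ with two narrow errors is $v^2|\mathcal S|\le v^2nk/2$. With probability at least $0.9$, there are at most $5v^2nk=kL/(4\varepsilon)$ such pairs. For large $T$, with probability at least $0.99$, every other pair has its slope clipped to the same endpoint in all the models.

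Apply Lemma A.3 to the $(\varepsilon/k)$-DP routine, with the clipped slopes as input. The average probability of an error below $\sqrt{R\theta}$ is at most
$$0.11+\frac{e^{L/4}}{e^{L/2}-2}<\frac12.$$
The claim about rank error follows because $\sqrt{R\theta}\ge2\theta$. ∎

## Appendix E: Proofs for the Special Cases

**Proof of Proposition 6.1.** Write $\rho(\xi,d)$ for the expression in (1). Since $u(\xi)\le u(e^d\xi)$,
$$\rho(\xi,d)\le\min\left\{\frac{d\eta\,u(\xi)}{u(e^d\xi)},\ \frac{\lambda^2}{u(e^d\xi)}\right\}.\tag{9}$$

(a) The first bound in (9) gives $\rho\le\lambda$. Taking $d=L$ and $\xi\to\infty$ gives $\rho\ge\min(u_\infty,\lambda^2)$. Since $u(e\xi)\le e\,u(\xi)$, we have $\rho(\xi,1)=u(\xi)$ whenever $u(\xi)\le\eta/e$. By continuity of $u$, this gives $\rho\ge\min(u_\infty,\eta/e)$.

(b) Rescaling $x$ and $y$ by a common factor changes neither $\rho$ nor $\alpha^*$, so assume $\mathrm E\Delta=1$. From $\min(1,y)\ge y-y^2/4$ and monotonicity, we get
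$$\tfrac34\min(\xi,1/\kappa)\le u(\xi)\le\xi.$$
This bounds $u_\infty$. If $e^d\xi\le1/\kappa$, the first bound in (9) is at most $\frac43de^{-d}\eta\le\eta$. Otherwise the second is at most $\frac43\kappa\lambda^2$.

For the last claim, take $\mathcal N(0,\tau^2)$ errors with $\tau=4\theta\sqrt{\kappa n}$. Compare the regression functions $0$ and $4\theta(x-\bar x)$. Since $\sum_i(x_i-\bar x)^2=n\,\mathrm E\Delta^2/2\le\kappa n/2$, the two data distributions are within $1/(2\sqrt\pi)<1/2$ in total variation. Under one of them, any given estimator errs by at least $2\theta$ with probability greater than $1/4$. By (8) with $v=1$, we have $\mu(\theta)\ge c/(\kappa\sqrt n)$.

(c) Let $k=\lfloor L/\varepsilon\rfloor\le n/2$ and $\xi=e^{-L}/n$. Then $u(\xi)\ge2(k/n)(1-k/n)\ge\lambda/2$, while $u(e^L\xi)\le2k/n+1/n\le3\lambda$. Hence $\rho(\xi,L)\ge\lambda/18$. ∎

**Proof of Theorem 6.2.** Put
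$$a=|b|+2\sigma+2\eta+1024^2\kappa\lambda^2,\qquad s=\eta+512\lambda\sqrt{\kappa a},\qquad v=4\sqrt{\kappa a}.$$
Then $s\le a$. Choose $z$ with $\mu(z)=2a$, or take $z=\infty$ if there is none. Define $l\le l'$ by (2), allowing infinite values.

If $z$ is finite, then except with probability $p/6$ we have $U(\beta-z)>|b|+s$ and $U(\beta+z)<-|b|-s$. So in either case we may assume $[l,l']\subset[\beta-z,\beta+z]$.

By Lemma A.1(ii),
$$G(z\max\Delta)\le8\kappa\mu(z)\le v^2.$$
So the pairs with slopes in $[l,l']$ form a graph of maximum degree at most $4vn$, except with probability $p/4$. Indeed, this is automatic if $v\ge1$. If $v<1$, then $1>v\ge v^2\ge32\sigma$, which makes the failure probability in Lemma A.2(iii) at most $p/4$.

On these events, we claim that $W(\{q\le s\})\ge1/L$. If $l'>R-\theta$, then $q(R)\le s$. If $l<-R+\theta$, then $q(-R)\le s$. In both cases an atom suffices.

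Otherwise $J=(l-\theta,l'+\theta)$ lies in $(-R,R)$, and $q\le s$ on $J$. The function $U$ drops by at least $2s$ across $[l,l']$, so $\nu([l,l'])\ge s$. For $m\le(L+1)/\gamma$, we have $m/n\le16\lambda$, and (3) gives
$$\nu_m([l,l'])\ge s-128v\lambda=\eta.$$
For larger $m$, we have $2Re^{-\gamma m}\le\theta$. Therefore $\bar r_\eta\le l'-l+\theta\le|J|$ on $J$. The first term of $w$ gives $W(J)\ge1/L$, as claimed.

Lemma 3.2 now yields $q(\tilde\beta)\le2s+C\eta\ln(L/p)$, except with probability $p/4$. To finish, expand $s$ and use $\lambda\sqrt{\kappa\eta}\le\eta+\kappa\lambda^2$. ∎

**Proof of Theorem 6.3.** We arrange for the median slope to fall inside a cluster whose position depends on few records.

*The errors.* Put $v=n^{-1/4}$, $\ell=\lambda/16$, and $K=\lceil v/\ell\rceil$. The hypotheses give
$$v\le K\ell\le2v,\qquad K\le32\sqrt n/\ln n,\qquad\ell n\ge n^{1/4}(\ln n)/16.$$
Split $(R/4,R/2)$ into $K$ equal blocks, numbered from left to right. For large $n$, each block has room for $M=\lceil e^{L/2}\rceil$ sites that are at least $10\theta$ from each other and from the ends of the block. Independently for each $k$, choose a uniform site $\zeta_k$ in block $k$.

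Give each record an independent label. It is $0$ with probability $v$, each of $\pm1,\dots,\pm K$ with probability $\ell$, and "far" otherwise.

- A record labeled $0$ or $\pm k$ has error $0$ or $\pm\zeta_k$ respectively, plus uniform jitter on $[-\theta/2,\theta/2]$. For these records set $Z_i=0$.
- A far record has error $TZ_i$, with $Z_i\sim\mathcal N(0,1)$.

Given $\zeta$, the errors are i.i.d., continuous, symmetric, and mean-zero.

Take $T$ so large that, with probability $1-o(1)$, $T|Z_j-Z_i|>4R$ for all pairs involving a far record. By Chernoff bounds, with probability $1-o(1)$, the count of every label at each design point is between $1/2$ and $3/2$ times its mean. Call an outcome *typical* if both events hold.

*The slopes.* In a typical outcome, the slopes in $[R/4,R/2]$ form $K$ clusters. Cluster $k$ lies within $\theta$ of $\zeta_k$. It comes from pairs whose labels at $x=0$ and $x=1$ are $(0,k)$ or $(-k,0)$. Its mass $c_k$ depends only on the labels, and lies in $[v\ell/4,\,9v\ell/4]$.

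Moreover, $U(R/4)=V_0+V_1$. The term $V_0$ comes from pairs with no far record. It depends only on the labels and is $O(v^2)$. The other term is
$$V_1=\frac2{n^2}\sum_{i:\,x_i=0}\ \sum_{j:\,x_j=1}\operatorname{sign}(Z_j-Z_i).$$
Let $E_k$ be the event
$$V_0+V_1-2(c_1+\dots+c_{k-1})\in[c_k/2,\ 3c_k/2].$$
Neither $E_k$ nor typicality depends on $\zeta$.

In a typical outcome in $E_k$, we have $U\ge c_k/2$ to the left of $\zeta_k-\theta$, and $U\le-c_k/2$ to the right of $\zeta_k+\theta$. Hence
$$q(t)\ge v\ell/8\quad\text{whenever }|t-\zeta_k|>2\theta.\tag{10}$$

*Some $E_k$ occurs with constant probability.* Condition on all labels and on the $Z_i$ with $x_i=0$. For typical label counts, $V_1$ is a constant plus a sum of $(1-o(1))n/2$ i.i.d. terms, each bounded by $1/n$.

The empirical distribution function of the conditioned $Z_i$ converges uniformly in probability to the standard normal one. So with probability $1-o(1)$, the conditional variance of $V_1$ is $(1+o(1))/(6n)$. Also $\mathrm EV_1=0$, and $\operatorname{Var}V_1=O(1/n)$ by bounded differences. By Chebyshev's inequality, the conditional mean is $O(n^{-1/2})$ with probability at least $0.9$.

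For such a conditioning, the events $E_k$ place $V_1$ in $K$ disjoint intervals. These lie within $O(n^{-1/2})$ of zero and have total length $\sum_kc_k\ge n^{-1/2}/4$. The normal law with the same conditional mean and variance gives their union probability at least $c$. By the Berry–Esseen theorem, the approximation error is $O(n^{-1/2})$ per interval, and $O(K/\sqrt n)=o(1)$ in total.

*The cluster cannot be located.* Fix a typical outcome in $E_k$, and fix all sites other than $\zeta_k$. Changing $\zeta_k$ alters at most $3\ell n=3L/(16\varepsilon)$ records. By Lemma A.3, averaging over $\zeta_k$,
$$\Pr[|\hat\beta-\zeta_k|\le2\theta]\le e^{3L/16}/M=o(1).$$
With (10), this shows that $q(\hat\beta)\ge\lambda n^{-1/4}/128$ with probability at least $c$, on average over $\zeta$. Some fixed $\zeta$ therefore has this property. ∎

## Appendix F: Confidence Intervals

**Proof of Corollary 7.1.** Privacy follows from Lemma 3.1 and composition.

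Apply Theorem 6.2 with budget $\varepsilon/2$ and $|b|=b_0+s$. Compared with level $b_0$, its bound gains a term $C\lambda\sqrt{\kappa s}\le s/2+C^2\kappa\lambda^2/2$. So if the constant defining $s$ is large enough, both runs have score at most $s$, except with probability $2p$. Assume this, and assume $|U(\beta)|<b_0$.

Either $t_U=R$, or $U(t_U+\theta)\le-b_0<U(\beta)$. In both cases $t_U+\theta\ge\beta$.

Let $I=\{t:|U(t)|\le b_0+2s\}$, an interval containing $\beta$. Either $t_U=-R$, or $U(t_U-\theta)\ge-b_0-2s$. In both cases $t_U-\theta\le\sup I$.

Thus $\beta\le t_U+\theta\le\sup I+2\theta$. By symmetry, $\inf I-2\theta\le t_L-\theta\le\beta$. ∎
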